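# The exponential cost of improving simplicity-based recovery by channel-independent convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the exact recovery of $N$ equiprobable $p^2$-QAM symbols from noise-free observations through an i.i.d. complex Gaussian channel. The simplicity-based detector of Hajji, Aïssa-El-Bey and Amis solves one linear program and needs about $\frac{p-1}{p}N$ antennas. We ask how many antennas a receiver can save with a list of $L$ convex programs. The list is fixed independently of the channel, and it succeeds if any member has the transmitted vector as its unique minimizer. We prove that the expected saving is $O(\log L+\log^5N)$, uniformly in $p$. Exhaustive search over part of the symbols saves order $\log L/\log p$ antennas. Hence, for fixed $p$ and $\log^5N\le\log L\le 2N\log p$, the best saving is $\Theta(\log L)$ as $N$ grows. The upper bound follows from a comparison on the same signal and channel: for $s\ge C\log^5N$, a fixed convex program beats the simplicity-based one by $s$ antennas with probability at most $e^{-cs}$.

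**Keywords:** Compressed sensing, finite alphabet, box relaxation, statistical dimension, lower bounds, massive MIMO.

## 1. Introduction

An underdetermined linear system can often be solved when its unknowns belong to a finite alphabet. The simplest convex method looks for a solution in the box spanned by the alphabet. For real matrices, its success probability follows from Wendel's formula [2–5]. Hajji, Aïssa-El-Bey and Amis [1] treated complex Gaussian channels with $p$ levels per real dimension. They gave the exact success probability and located the transition at $(p-1)/p$ antennas per symbol. Other constellations were analysed asymptotically in [6].

A receiver need not stop after one program. It can try several objectives, such as sums of absolute values [7], update weights from a first estimate [8], or branch on unreliable symbols. Nor is the threshold of [1] an absolute barrier: for binary signals, message passing does slightly better [9]. This raises the question of the exchange rate between the number of convex programs and the number of antennas.

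The closest lower bound is due to Celentano and Montanari [10]. It bounds the asymptotic risk of one symmetric convex penalty, under a width condition, for real Gaussian designs. Tan, Yang and Rush [11] treat separable penalties and rotationally invariant designs. Both works concern proportional limits, so they do not resolve differences of $o(N)$ observations.

Conic geometry [12] locates the transition of a given real program at a statistical dimension, with deviation bounds of the form $e^{-cs^2/N}$. Even if all these dimensions were known, a union bound over $L$ programs would leave room for a saving of order $\sqrt{N\log L}$.

In this paper, we show that the right order is $\log L$, up to an additive polylogarithmic term. The threshold of the box fluctuates on the scale $\sqrt N$, but no competitor can fall far below it *on the same signal and channel*.

Our contributions are: **(i)** an exponential tail bound, beyond $C\log^5N$, on the number of antennas saved by any channel-independent quasi-convex criterion; **(ii)** the resulting bounds for lists of criteria and for outer codes, with a matching list; **(iii)** an exponential tail bound on the statistical dimension that a criterion can remove; **(iv)** a comparison of the thresholds of two nested polyhedral cones under complex Gaussian observations. All results concern exact noise-free recovery without a rounding step.

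Section 2 describes the model and the tools. Section 3 gives the main results and proves (iii). Section 4 proves (iv), and Section 5 concludes.

**Notations:** We identify $\mathbb C^N$ with $\mathbb R^{2N}$, with inner product $\langle a,b\rangle=\operatorname{Re}(a^Hb)$. A random vector or matrix is *standard* if its real coordinates are independent $\mathcal N(0,1)$ variables. Logarithms and entropies are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $N,p\ge2$.

## 2. System model and overview

### 2.1. Noise-free systems and convex criteria

Let $\mathcal F=\{\alpha_1<\dots<\alpha_p\}$ be equally spaced, and let $x$ be uniform on $\mathcal F^{2N}\subset\mathbb C^N$. With $n$ antennas, the receiver observes $y=H_nx$. Here $H_n$ consists of the first $n$ rows of a standard complex matrix independent of $x$.

**Definition 2.1.** A *criterion* is a function $f:\mathbb R^{2N}\to\mathbb R\cup\{+\infty\}$ with convex sublevel sets, fixed independently of the channel and of $x$. It *recovers* $x$ with $n$ antennas if $f(z)>f(x)$ for every $z\ne x$ with $H_nz=y$. The least such $n$ is denoted by $m_f$.

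No separability, symmetry or computability is required. Convex constraints and lifted convex programs are included.

The simplicity-based program of [1] succeeds when $x$ is the only solution in $[\alpha_1,\alpha_p]^{2N}$. We denote its threshold by $m_{\rm box}$ and put $Q_{n,N}(p)=\Pr(m_{\rm box}\le n)$. By [1, Theorem 3.1], for $n<N$,

$$Q_{n,N}(p)=\sum_{k=0}^{2n-1}\binom{2N}{k}\Big(\frac2p\Big)^{2N-k}\Big(\frac{p-2}{p}\Big)^{k}\Pr\big(\mathrm{Bin}(2N-k-1,\tfrac12)<2n-k\big).$$

This count of sign patterns needs only general position of the real columns, which (T5) below provides. Adding one fair coin to the inner binomial couples $m_{\rm box}$ with $Y\sim\mathrm{Bin}(2N,\frac{p-1}p)$ so that

$$Y/2\le m_{\rm box}\le Y/2+1.\tag{1}$$

For a cone $K$, let $m(K)=\min\{n:K\cap\ker H_n=\{0\}\}$. Let $T(x)$ be the tangent cone of the box at $x$, and let

$$D_f(x)=\operatorname{cone}\{z-x:\ z\in\mathcal F^{2N},\ f(z)\le f(x)\}\subset T(x).$$

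If $v\in D_f(x)$, then $f(x+\varepsilon v)\le f(x)$ for small $\varepsilon>0$. Therefore

$$m_{\rm box}=m(T(x)),\qquad m_f\ge m(D_f(x)).\tag{2}$$

### 2.2. Conic tools

Let $K\subset\mathbb C^N$ be a polyhedral cone, $\Pi$ the projection on $K$, and $F(g)=\|\Pi g\|^2$. We write $g=u+\nu$ with $u=\Pi g$. Then $\langle\nu,u\rangle=0$, and $\langle\nu,v\rangle\le0$ for $v\in K$. The statistical dimension is $\delta=\delta(K)=\mathbb EF(g)$, with $g$ standard. We use the following facts; see [12, 13] for background.

**(T1)** The function $F(g)=\max_{v\in K}(2\langle g,v\rangle-\|v\|^2)$ is convex, with $2$-Lipschitz gradient $2\Pi$. Consequently
$$B(g,h):=F(g+h)-F(g)-2\langle\Pi g,h\rangle\ge\|\Pi(g+h)-\Pi g\|^2 .$$
If $\lambda$ minimizes $\mu\mapsto F(g+A\mu)$, then $\Pi(g+A\lambda)$ is the projection of $g$ on $K\cap\ker A^H$.

**(T2)** Let $\Phi$ be the face whose relative interior contains $u$, let $k=\dim\Phi$, and let $P=P(g)$ be the projector on its real span. Then $u=Pg$, and $P(g)$ is almost everywhere the Jacobian of $\Pi$. For standard $g$ and given $\Phi$, the variable $\|u\|^2$ has law $\chi^2_k$ and is independent of $\nu$ and of the direction of $u$.

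**(T3)** Gaussian concentration gives $\operatorname{Var}F\le4\delta$ and $\|F-\delta\|_{L^q}\le C\sqrt{q\delta}$ for $1\le q\le\delta$. By (T2) and Jensen's inequality, the same holds for $k-\delta$.

**(T4)** Gordon's escape theorem [14], applied to the real parts of the observations, gives $\Pr(m(K)>C(\delta+t))\le e^{-t}$ for $t\ge1$.

**(T5)** For a fixed real subspace $E$, almost surely $\dim(E\cap\ker H_n)=(\dim E-2n)_+$. Indeed, if $v_1,v_2$ are independent over $\mathbb R$, then $\operatorname{Im}(\overline{h^Hv_1}\,h^Hv_2)$ is a nonzero polynomial in $h$. The claim follows row by row.

For a polyhedral cone $K'\subset K$, we write $\Pi',F',B'$ for the corresponding objects. The *gap* is

$$G(g)=F(g)-F'(g)=\min_{v\in K'}\big(\|u-v\|^2-2\langle\nu,v\rangle\big).\tag{3}$$

Both terms in the minimum are nonnegative, so $\|\Pi g-\Pi'g\|^2\le G(g)$. Thus $\|\nabla G\|^2\le4G$, and $\sqrt G$ is $1$-Lipschitz. With $\Delta=\delta(K)-\delta(K')=\mathbb EG$, Gaussian concentration gives

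$$\Pr\big(\sqrt G>\sqrt\Delta+\sqrt{2t}\big)\le e^{-t},\qquad \Pr(G>t)<\tfrac12\ \Longrightarrow\ \sqrt\Delta\le\sqrt t+2.\tag{4}$$

## 3. Limits of convex criteria for noise-free recovery

### 3.1. Main result

**Theorem 3.1.** *In the model of Section 2.1, for every criterion $f$ and every $s\ge C\log^5N$,*
$$\Pr(m_{\rm box}-m_f\ge s)\le e^{-cs}.$$

The proof uses two results. The first involves only the signal, and the second only the channel.

**Proposition 3.1.** *Let $\Delta_f(x)=\delta(T(x))-\delta(D_f(x))$. For every $f$ and every $t\ge0$,*
$$\Pr\big(\Delta_f(x)>6t+C\log N\big)\le e^{-t}.$$

**Theorem 3.2.** *Let $K'\subset K\subset\mathbb C^N$ be fixed polyhedral cones and $\Delta=\delta(K)-\delta(K')$. For $t\ge\log^5N$,*
$$\Pr\big(m(K)-m(K')>C(\Delta+t)\big)\le e^{-t}.$$

*Proof of Theorem 3.1.* Given $x$, apply Theorem 3.2 to $D_f(x)\subset T(x)$. By (2) and Proposition 3.1, we get $\Pr(m_{\rm box}-m_f>Ct)\le2e^{-t}$ for $t\ge\log^5N$. Take $t$ to be a small multiple of $s$. $\square$

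### 3.2. Complexity analysis

For criteria $f_1,\dots,f_L$, put $m_{\rm list}=\min_lm_{f_l}$. A receiver can recognize a correct output, because one antenna almost surely separates all points of $\mathcal F^{2N}$. A lower bound on $m_{\rm list}$ also applies to a receiver that solves a single member of the list, selected by any function of $(H_n,y)$ or even of $x$.

**Theorem 3.3.** *Let $\Sigma(N,L)$ be the supremum of $\mathbb E[m_{\rm box}-m_{\rm list}]$ over all lists of $L$ criteria.*

*(i) For $1\le L\le p^{2N}$,*
$$\frac{p-1}{p}\Big\lfloor\frac{\log L}{2\log p}\Big\rfloor-1\ \le\ \Sigma(N,L)\ \le\ C(\log L+\log^5N).$$

*(ii) For every list, every $n$ and every integer $s\ge C\log^5N$,*
$$\Pr(m_{\rm list}\le n)\le Q_{n+s,N}(p)+Le^{-cs}.$$
*If $p$ is fixed and $\log L=o(\sqrt N)$, then $\Pr(m_{\rm list}\le n)\le Q_{n,N}(p)+o(1)$, uniformly in $n$ and in the list.*

*(iii) If $x$ is instead uniform on a fixed codebook of $e^{-R}p^{2N}$ points of $\mathcal F^{2N}$, then every list satisfies*
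$$\mathbb E(m_{\rm box}-m_{\rm list})_+\le C(\log L+R+\log^5N).$$

*Proof of Theorem 3.3.* Restricting $x$ to the codebook multiplies probabilities by at most $e^R$. Theorem 3.1 and a union bound give
$$\Pr(m_{\rm box}-m_{\rm list}\ge s)\le Le^{R-cs}\qquad(s\ge C\log^5N).$$
Summing over $s$ proves (iii) and the upper bound in (i). The case $R=0$ gives the inequality in (ii).

For the last claim of (ii), choose $\log L+\log^5N\ll s\ll\sqrt N$. By (1), $\Pr(n<m_{\rm box}\le n+s)\to0$ uniformly in $n$.

For the lower bound in (i), let $j=\lfloor\log L/(2\log p)\rfloor$. For each of the $p^{2j}\le L$ values of the first $j$ complex symbols, take the box with those symbols frozen. The correct guess leaves a box problem with $N-j$ symbols. By (1), $\mathbb Em_{\rm list}\le\frac{p-1}p(N-j)+1$, whereas $\mathbb Em_{\rm box}\ge\frac{p-1}pN$. $\square$

By (1), the same list with $j$ of order $\sqrt N$ raises the success probability by a constant for some $n$. The condition $\log L=o(\sqrt N)$ in (ii) is therefore sharp.

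As an application, consider any iterative scheme whose last step solves the box program with at most $j$ real coordinates frozen at alphabet values. It selects from at most $(2eNp/j)^j$ criteria. Whatever the selection rule, it saves $O(j\log(2eNp/j)+\log^5N)$ antennas on average.

### 3.3. Statistical dimension of the descent cones

We first treat a binary cube. The entropy argument is a multiscale form of the pinning argument of [15, 16]. Its use to approach a convex hull is in the spirit of Talagrand [17] and Marton [18].

**Lemma 3.1.** *Let $X$ be a random point of $\{0,1\}^d$, $d\le2N$, with entropy $d\log2-\ell$. For any $\varphi:\{0,1\}^d\to\mathbb R\cup\{+\infty\}$, put*
$$\Gamma(X)=\operatorname{cone}\{X\oplus Z:\varphi(Z)\le\varphi(X)\}\subset\mathbb R^d,$$
*where $\oplus$ is addition modulo 2. If $a$ is independent of $X$ and has i.i.d. $|\mathcal N(0,1)|$ entries, then*
$$\mathbb E\operatorname{dist}^2(a,\Gamma(X))\le6\ell+C\log N.$$

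*Proof of Lemma 3.1.* For a set $S$ of coordinates, let $e(S)$ be the shortest vector supported on $S$ with $\mathbf 1_S+e(S)\in\Gamma(X)$. Then $\|e(S)\|^2\le|S|$. Let $\eta(\rho)=\mathbb E\|e(S)\|^2$, where $S$ contains each coordinate with probability $\rho$, independently of the others and of $X$.

*Reduction to random sets.* We have $a+\int_0^\infty e(\{a>\tau\})\,d\tau\in\Gamma(X)$. The $i$-th coordinate of the integrand vanishes for $\tau\ge a_i$, so the Cauchy–Schwarz inequality gives
$$\operatorname{dist}^2(a,\Gamma(X))\le\sum_i\int_0^\infty a_i\,e_i(\{a>\tau\})^2\,d\tau .$$
Put $\rho(\tau)=\Pr(a_i>\tau)$. For the half-normal law, $\mE[a_i\mid a_i>\tau]=-\rho'(\tau)/\rho(\tau)$. Hence

$$\mathbb E\operatorname{dist}^2(a,\Gamma(X))\le\int_0^1\eta(\rho)\frac{d\rho}\rho=\int_{1/2}^1\sum_{j\ge0}\eta(2^{-j}\rho)\,\frac{d\rho}\rho .\tag{5}$$

The terms with $j\ge J:=\lceil\log_2(2N)\rceil$ sum to at most $2$.

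*Revealing $X$ in rounds.* Fix $\rho$. Let $S_0$ be a random set of density $\rho$, and obtain $S_{j+1}$ from $S_j$ by deleting each element on an independent fair coin.

Round $j$ first reveals $S_j$ and the coordinates of $X$ outside $S_j$. Let $\mathcal H_j$ be all the information revealed up to this point. Using a fresh uniform variable to split atoms, form the quantile $U_j$ of $\varphi(X)$ in its conditional law given $\mathcal H_j$. Given $\mathcal H_j$, the variable $U_j$ is uniform on $(0,1)$, and $\varphi(X)$ is a nondecreasing function of $U_j$.

The round ends by revealing $I_j=\lceil\log_2(1/U_j)\rceil$. It satisfies $\Pr(I_j=i\mid\mathcal H_j)=2^{-i}$ for $i\ge1$, and has entropy $2\log2$.

Let $\sigma=(-1)^X$, and let $b_j(i)$ be the restriction of $\mathbb E[\sigma\mid\mathcal H_j,I_j=i]$ to $S_j$. When $I_j=i$, draw $Z$ from the conditional law of $X$ given $\mathcal H_j$ and $I_j=i+1$. Then $\varphi(Z)\le\varphi(X)$, and $Z=X$ outside $S_j$. Averaging $2(X\oplus Z)$ over $Z$ gives
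$$\mathbf 1_{S_j}-\sigma\odot b_j(I_j+1)\in\Gamma(X),$$
where $\odot$ is the coordinatewise product. Since $2^{-i}=2\cdot2^{-(i+1)}$,

$$\eta(2^{-j}\rho)\le\mathbb E\|b_j(I_j+1)\|^2\le2\,\mathbb E\|b_j(I_j)\|^2.\tag{6}$$

*Entropy budget.* A sign with mean $b$ has entropy at most $\log2-b^2/2$. Each coordinate of $S_j$ is revealed in round $j+1$ with probability $1/2$, independently of $X$ and of the past. Apply the chain rule to the revealed variables, conditionally on the sets:
$$d\log2-\ell\le d\log2+2J\log2-\frac14\sum_{j<J}\mathbb E\|b_j(I_j)\|^2 .$$
With (6), this bounds the sum in (5) by $8\ell+16J\log2+2$. Since $8\log2<6$, the lemma follows. $\square$

*Proof of Proposition 3.1.* Let $x$ be uniform on a set $\mathcal A\subset\mathcal F^{2N}$ of density $e^{-\ell}$, and let $g$ be standard and independent of $x$.

Call coordinate $i$ *blocked* if moving from $x_i$ in the direction of $g_i$ immediately leaves $[\alpha_1,\alpha_p]$. Otherwise, assign to it the edge joining $x_i$ to the next letter in that direction. The *cell* records the blocked letters and the unoriented edges. The pair $(x,\operatorname{sign}g)$ corresponds bijectively to a cell and a vertex $X$ of that cell. The magnitudes $|g_i|$ are independent of both.

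The law of $(x,\operatorname{sign}g)$ has relative entropy $\ell$ with respect to the uniform law. By the chain rule, the entropy deficit of $X$ given the cell is at most $\ell$ on average.

Take $K=T(x)$ and $K'=D_f(x)$. Then $u$ is the restriction of $g$ to the unblocked coordinates, and $\nu$ is supported on the blocked ones. Let $\varphi$ be the restriction of $f$ to the vertices of the cell, and let $a$ list the unblocked $|g_i|$.

All edges have the same length, so $\operatorname{sign}(g)\odot\Gamma(X)$, padded with zeros, lies in $K'$. It is orthogonal to $\nu$. Thus (3) gives $G(g)\le\operatorname{dist}^2(a,\Gamma(X))$, and Lemma 3.1 yields
$$\frac1{|\mathcal A|}\sum_{x\in\mathcal A}\Delta_f(x)\le6\ell+C\log N.$$
Apply this to $\mathcal A=\{\Delta_f>6t+C\log N\}$. If this set is nonempty, we obtain $\ell>t$. $\square$

## 4. From statistical dimension to complex MIMO observations

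It remains to prove Theorem 3.2. Since $m(K)\le N$, we may assume that $N$ exceeds any fixed constant. We add antennas in blocks and show that each block almost preserves the upper tail of the gap $G$.

### 4.1. One block of antennas

Let $A\in\mathbb C^{N\times r}$ be standard. A superscript $+$ refers to the cones $K\cap\ker A^H$ and $K'\cap\ker A^H$. Put $\delta=\delta(K)$, $\theta=r/\delta$ and $\epsilon=\theta^{1/3}$. Let $\theta_0$ be a sufficiently small absolute constant.

**Proposition 4.1.** *Suppose that $\theta\le\theta_0$ and $1\le t\le\theta^3\delta$. Let $g_0$ be standard and independent of $A$, and put $\pi=\Pr(G(g_0)>t)$. Outside an event of probability at most $N^C(\pi+e^{-t})$,*
$$|F^+(g_0)-(\delta-2r)|\le r/2,\qquad G^+(g_0)\le(1+C_1\theta^{4/3})\,t,\tag{7}$$
*where $C_1$ is an absolute constant.*

A factor $1+C\theta$ in (7) would accumulate to a power of $N$, so the terms of order $\theta$ must cancel. We use two lemmas, proved in the appendices. The first describes the curvature of $F$ along a random subspace.

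**Lemma 4.1.** *Suppose that $\theta\le2\theta_0$. Let $g\in\mathbb C^N$ and $W\in\mathbb C^{N\times r}$ be independent and standard, and fix $z\in\mathbb C\setminus\{0\}$. With probability at least $1-N^Ce^{-r}$,*
$$\big|B(zg,W\mu)-\delta\|\mu\|^2\big|\le\epsilon\delta\|\mu\|^2+N^{-10}\qquad\text{for all }\|\mu\|\le1 .$$

The second describes the channel as seen from the minimizer of $\mu\mapsto F(g_0+A\mu)$. It is a Kac–Rice computation [19], akin to the local kinematic formulas for real cones [20, Section 6.5].

It uses the following *reference model*. Take $g=u+\nu$ standard, with face dimension $k$, and an independent standard $W\in\mathbb C^{N\times r}$. Given $g$, if $k>2r$, draw a rotation-invariant $\lambda\in\mathbb C^r$ and a scalar $\alpha\in(0,1)$, independently of each other and of $W$, with
$$\|\lambda\|^2\sim\frac{\chi^2_{2r}}{\chi^2_{k-2r+2}},\qquad\alpha^{-2}-1\sim\frac{\chi^2_{2r}}{\chi^2_{k-2r}} .$$
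The chi-square variables are independent. Let $P_\parallel$ be the projector on $\mathbb Cu$, let $P_\perp=I-P_\parallel$, and put
$$\beta=\sqrt{1+\|\lambda\|^2},\qquad\tilde A=P_\perp(W+g\lambda^H).$$

**Lemma 4.2.** *Let $\mathcal E$ be the event that $\mu\mapsto F(g_0+A\mu)$ has a positive minimum, attained at a point $\lambda_0$ with $\|\lambda_0\|\le1$. The reference model carries a weight $w\ge0$, zero for $k\le2r$, such that $\mathbb E[w^2\mid g]\le N^C(1+\|g\|^8)$ and*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\Theta(g_0+A\lambda_0,\ker A^H)\big]=\mathbb E\big[w\,\Theta(\alpha u+\beta\nu,\ker\tilde A^H)\big]$$
*for every measurable $\Theta\ge0$.*

*Proof of Proposition 4.1.* We may assume that $\pi<1/2$. Then $\delta(K')\ge\delta-9t$ by (4). Note also that $t\le\theta^2r$ and $\sqrt{t\delta}\le\theta^{3/2}\delta$.

*Step 1: the larger cone.* Outside probability $N^Ce^{-t}$, Lemma 4.1 holds for $(g_0,A)$ with $z=1$, and
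$$F(g_0)=\delta+O(\sqrt\theta\,r),\qquad\|A^H\Pi g_0\|^2=2r\delta(1+O(\theta)).$$
The convex function $\mu\mapsto F(g_0+A\mu)$ then attains its minimum at a point of norm $O(\sqrt\theta)$. The minimum is $\delta-2r+O(\epsilon r)$. By (T1), the first part of (7) holds, and so does $\mathcal E$.

Since $G^+(g_0)=G^+(g_0+A\lambda_0)$, Lemma 4.2 lets us continue in the reference model.

*Step 2: a good event.* Put $W'=P_\perp W-P_\parallel g\lambda^H$, so that $\tilde A=W'+g\lambda^H$. For complex $z$ with $|z-1|\le1/2$, put $u_z=\Pi(zg)$ and $v_z=\Pi'(zg)$. Consider the following properties, required for all such $z$ and all $\|\mu\|\le1$:

- **(a)** $\|g\|,\|W\|_{\rm op}\le C\sqrt N$, $\ \|P_\parallel W\|_{\rm op}\le C\sqrt r$, and each of $k$, $\|u\|^2$, $\|P_\parallel g\|^2$ is $\delta(1+O(\theta))$;
- **(b)** $\|\lambda\|^2=2\theta+O(\theta^2)$, $\ \alpha^2=1-2\theta+O(\theta^2)$ and $\alpha\beta=1+O(\theta^2)$;
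- **(c)** $B'(zg,W'\mu)\ge(1-C\epsilon)\delta\|\mu\|^2$;
- **(d)** $\|W'^H(v_z-u)\|\le(1+C\theta)\sqrt{2r}\,\|v_z-u\|$;
- **(e)** $G(zg)\le|z|^2t$.

We prove (c)–(e) on a grid of $N^C$ values of $z$. By (a) and (b), they extend to all $z$ with additive errors $O(N^{-10})$. These errors contribute $O(N^{-2})=o(\theta^{4/3}t)$ below, and we omit them.

Properties (a) and (b) follow from (T3) and Gaussian tail bounds, except for the estimate of
$$\|P_\parallel g\|^2=\|u\|^2+\langle ig,u\rangle^2/\|u\|^2 .$$
For this one, convexity gives $\pm2\sqrt\theta\langle ig,u\rangle\le F((1\pm i\sqrt\theta)g)-F(g)$. The right side is at most $C\theta\delta$ by (T3), so $\langle ig,u\rangle^2\le C\theta\delta^2$.

For (c), apply Lemma 4.1 to $K'$ and $W$. We have $\|W'-W\|_{\rm op}\le C\sqrt r$, and (T1) implies
$$B'(zg,h+h')\ge B'(zg,h)-2\sqrt{B'(zg,h)}\,\|h'\| .$$
Replacing $W$ by $W'$ therefore costs at most $C\sqrt\theta\,\delta\|\mu\|^2$.

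For (d), condition on $(g,\lambda)$ and put $\xi=v_z-u$. The Gaussian vector $W'^H\xi$ has mean square norm at most
$$2r\|P_\perp\xi\|^2+\|\lambda\|^2\|P_\parallel g\|^2\|P_\parallel\xi\|^2\le2r(1+C\theta)\|\xi\|^2 .$$
Its norm is $\|\xi\|$-Lipschitz in $W$, and $\sqrt t\le\theta\sqrt r$, so Gaussian concentration gives (d).

Altogether, (a)–(d) fail with probability at most $N^Ce^{-2t}$. By the Cauchy–Schwarz inequality, this event has $w$-weight at most $N^Ce^{-t}$.

Each $zg/|z|$ is standard, so (e) fails on the grid with probability at most $N^C\pi$. This event depends only on $g$, and $\mathbb E[w\mid g]\le N^C$ when $\|g\|\le C\sqrt N$. The total weight of all failures is thus at most $N^C(\pi+e^{-t})$. From now on, we assume (a)–(e).

*Step 3: a nearby point of $K'$ in the kernel.* The function
$$\phi(\mu)=F(g)-F'(g+\tilde A\mu)$$
is concave, and $\phi(0)\ge0$. For $\|\mu\|\le\theta$, put $z=1+\lambda^H\mu$ and $b=B'(zg,W'\mu)$. Then $|z-1|\le2\theta^{3/2}$ and $g+\tilde A\mu=zg+W'\mu$. By (T1),
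$$F'(zg+W'\mu)=F(zg)-G(zg)+2\langle v_z,W'\mu\rangle+b,$$
$$F(zg)\ge F(g)+2\langle u,(z-1)g\rangle+\|u_z-u\|^2 .$$
Moreover, $\langle u,(z-1)g+W'\mu\rangle=\langle u,\tilde A\mu\rangle=0$. Using (c) and (d), we obtain

$$\phi(\mu)\le G(zg)-\|u_z-u\|^2+2\kappa\|v_z-u\|\sqrt b-b,\qquad\kappa^2=2\theta(1+C\epsilon).\tag{8}$$

Since $\|v_z-u\|\le\sqrt{G(zg)}+\|u_z-u\|$, inequality (8) implies $\phi(\mu)\le2G(zg)-b/2$. When $\|\mu\|=\theta$, this is at most $3t-\theta^2\delta/4<0$. Hence $\phi$ has a global maximizer $\mu$ with $\|\mu\|<\theta$.

For this maximizer, let $v=\Pi'(g+\tilde A\mu)$. By (T1), $v\in K'\cap\ker\tilde A^H$, and
$$\phi(\mu)=\|u-v\|^2-2\langle\nu,v\rangle,\qquad\|v_z-u\|\le\|u-v\|+\sqrt b .$$
Insert the last inequality into (8), maximize over $b$, and use (e):

$$\phi(\mu)\le(1+C\theta^{3/2})\,t+2\theta(1+C\epsilon)\|u-v\|^2 .\tag{9}$$

As $\|u-v\|^2\le\phi(\mu)$, both of these quantities are at most $2t$.

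*Step 4: cancellation.* The projection of $\alpha u+\beta\nu$ on $K$ is $\alpha u$, which lies in $\ker\tilde A^H$. Take $\alpha v$ as a competitor in the smaller cone. By (b),
$$G^+(\alpha u+\beta\nu)\le\alpha^2\|u-v\|^2-2\alpha\beta\langle\nu,v\rangle\le(1+C\theta^2)\phi(\mu)-2\theta\|u-v\|^2 .$$
The last term cancels the term $2\theta\|u-v\|^2$ in (9). What remains is at most $(1+C_1\theta^{4/3})t$. $\square$

### 4.2. Iteration over the blocks

*Proof of Theorem 3.2.* Replacing $t$ by a constant multiple, it suffices to obtain a failure probability of $2e^{-t/2}$ for $t\ge C_2\log^5N$, with $C_2$ large. Put
$$t_0=(\sqrt\Delta+\sqrt{2t})^2,\qquad t_*=e^{22C_1}t_0,\qquad\delta_*=8t_*/\theta_0^3 .$$

Let $K_j'\subset K_j$ be the cones after $j$ blocks, and let $\delta_j=\delta(K_j)$. Start from $\varepsilon_0=\Pr(G>t_0)$, which is at most $e^{-t}$ by (4). As long as $\delta_j\ge\delta_*$ and $\varepsilon_j<1/2$, add
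$$r_j=\big\lceil\delta_j\max\{(t_*/\delta_j)^{1/3},\ \log^{-3}N\}\big\rceil$$
fresh rows. Set $\theta_j=r_j/\delta_j\le\theta_0$ and $t_{j+1}=(1+C_1\theta_j^{4/3})t_j$. Let $\varepsilon_{j+1}$ be the probability over $g_0$, given all rows so far, that (7) fails for this block at level $t_j$. Variables $\varepsilon_j$ that are never reached are set to zero.

*The growth of $t_j$ is bounded.* If $\varepsilon_{j+1}<1/2$, a median of $F^+$ is within $r_j/2$ of $\delta_j-2r_j$. By (T3), the mean differs from a median by at most $2\sqrt{\delta_j}\le r_j/2$. Hence
$$\delta_j/2\le\delta_{j+1}\le(1-\theta_j)\delta_j .$$
There are therefore at most $C\log^4N$ blocks. Also $\theta_j\le\log(\delta_j/\delta_{j+1})$, so the sum over these successful blocks satisfies
$$\sum_j\theta_j^{4/3}\le2\int_{t_*}^{2N}\Big((t_*/s)^{1/9}+\frac1{\log N}\Big)\frac{ds}s\le22 .$$
Thus $t_j\le t_*\le\theta_j^3\delta_j$ whenever a block is added, and Proposition 4.1 applies.

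*Failure is unlikely.* Given the rows, the gap of $(K_j',K_j)$ exceeds $t_j$ with probability at most $\varepsilon_j$. Proposition 4.1 gives
$$\mathbb E\varepsilon_{j+1}\le N^C(\mathbb E\varepsilon_j+e^{-t}).$$
By Markov's inequality, some $\varepsilon_j$ reaches $1/2$ with probability at most $\exp(C\log^5N-t)\le e^{-t/2}$.

*The last antennas.* Otherwise, the process stops after $J$ blocks and $n_J$ rows, with $\delta_J<\delta_*$. If $J\ge1$, then $\delta_J\ge\delta_*/2$, while (4) gives
$$\delta(K_J)-\delta(K_J')\le(\sqrt{t_*}+2)^2<\delta_*/2 .$$
So $K_J'\ne\{0\}$ and $m(K')\ge n_J$. This last inequality is trivial if $J=0$.

Finally, apply (T4) to $K_J$ and the unused rows. Outside probability $e^{-t}$,
$$m(K)\le n_J+C(\delta_*+t)\le m(K')+C(\Delta+t).\qquad\square$$

## 5. Conclusions

For exact noise-free recovery of equiprobable QAM symbols over a complex Gaussian channel, saving $s\ge C\log^5N$ antennas on average over the detector of [1] requires $e^{\Omega(s)}$ channel-independent convex programs. For a fixed alphabet, partial exhaustive search attains this order in the exponent. Lists of size $e^{o(\sqrt N)}$ then improve the phase diagram of [1] only by $o(1)$.

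The constants were not optimized, and the two bounds of Theorem 3.3(i) do not match when $\log L\ll\log^5N$. The results do not cover rounding of an inexact minimizer, or methods that depend on the channel without restriction, such as message passing.

## Appendix A. Proof of Lemma 4.1

Fix $\mu\ne0$ and put $\xi=W\mu/\|\mu\|$, a standard vector. By (T2) and Taylor's formula,
$$B(zg,W\mu)=\int_0^{\|\mu\|}2(\|\mu\|-s)\,\|P(zg+s\xi)\,\xi\|^2\,ds .$$
For fixed $s$, the vector $g'=(zg+s\xi)/\sqrt{|z|^2+s^2}$ is standard. We can write $\xi=\zeta\cos\gamma+g'\sin\gamma$ for a fixed angle $\gamma$, with $\zeta$ standard and independent of $g'$. Then
$$P(g')\xi=P(g')\zeta\cos\gamma+\Pi g'\sin\gamma .$$

Given the face, $P(g')\zeta$ is an isotropic Gaussian vector in dimension $k$, independent of $\Pi g'$, and $\|\Pi g'\|^2\sim\chi^2_k$. Hence $\|P(g')\xi\|^2\sim\chi^2_k$ as well. So $B(zg,W\mu)/\|\mu\|^2$ is an average of variables that each have the law of $F(g)$. By Minkowski's inequality and (T3),
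$$\Pr\Big(\big|B(zg,W\mu)-\delta\|\mu\|^2\big|>C\sqrt{q\delta}\,\|\mu\|^2\Big)\le e^{-q}\qquad(1\le q\le\delta).$$

For each dyadic $\varrho\in[N^{-6},1]$, take a $\theta\varrho$-net of the ball of radius $3\varrho$, with at most $(9/\theta)^{2r}$ points. With $q=Cr\log(1/\theta)$, the estimate holds on all these nets outside probability $N^Ce^{-r}$.

The function $\mu\mapsto B(zg,W\mu)$ is convex and nonnegative. The convex hull of a net contains the ball of radius $2\varrho$, so the function is at most $10\delta\varrho^2$ there. It is therefore $20\delta\varrho$-Lipschitz on the ball of radius $3\varrho/2$. Comparing with the nearest net point gives
$$\big|B(zg,W\mu)-\delta\|\mu\|^2\big|\le C\sqrt{\theta\log(1/\theta)}\;\delta\varrho^2\qquad(\|\mu\|\le\varrho).$$
Choose the smallest admissible $\varrho\ge\|\mu\|$. For small $\theta_0$, this proves the lemma. $\square$

## Appendix B. Proof of Lemma 4.2

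On $\mathcal E$, put $a=g_0+A\lambda_0$. By (T1), $\Pi a$ is a nonzero point of $\ker A^H$ that does not depend on the choice of minimizer. Let $\Phi$, $k$ and $P$ be its face, the dimension of this face and its projector.

By (T5), almost surely $k>2r$ and the real $2r\times2r$ Gram matrix $M$ of $\mu\mapsto PA\mu$ is invertible. Thus $\lambda_0$ is the unique solution of $A^HP(g_0+A\lambda)=0$. Conversely, this solution is the minimizer whenever $\Pi(g_0+A\lambda)$ lies in the relative interior of $\Phi$. We may therefore compute face by face.

*Change of variables.* For fixed $A$, the map $(a,\lambda)\mapsto a-A\lambda$ is a linear bijection from $\{A^HPa=0\}\times\mathbb C^r$ onto $\mathbb C^N$, with Jacobian $\sqrt{\det M}$.

The constraint $A^HPa=0$ has normal Jacobian $\sqrt{\det M}$ in $a$ and $\|Pa\|^{2r}$ in $A$. Exchanging the two integrations by the coarea formula gives the measure
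$$(2\pi)^{-N(r+1)}\,e^{-(\|a-A\lambda\|^2+\|A\|_F^2)/2}\,\frac{\det M}{\|Pa\|^{2r}}\;dA\,d\lambda\,da ,$$
where the columns of $A$ range over $(\mathbb CPa)^\perp$.

Rotate $\mathbb C^r$ so that $\lambda$ is a positive multiple of the first basis vector. Write $a=u_*+\beta\nu$, with $u_*=Pa$. This substitution preserves the set of points that project into the relative interior of $\Phi$. Write the columns of $A$ as
$$A_1=(\zeta_1+\|\lambda\|P_\perp\nu)/\beta,\qquad A_j=\zeta_j\quad(j\ge2).$$
Let $\tilde A$ be $A$ with its first column multiplied by $\beta$, and let $\tilde M$ be the corresponding Gram matrix. Then $\ker\tilde A^H=\ker A^H$, and
$$\|a-A\lambda\|^2+\|A\|_F^2=\|u_*\|^2+\|\nu\|^2+\sum_j\|\zeta_j\|^2+\|\lambda\|^2\|P_\parallel\nu\|^2 .$$

The substitutions contribute the factor $\beta^{2N-k}\beta^{-(2N-2)}\beta^{-4}=\beta^{-k-2}$. Relative to standard Gaussian laws for $u_*+\nu$ and the $\zeta_j$, and Lebesgue measure for $\lambda$, the density is therefore
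$$(2\pi)^{-r}\beta^{-k-2}\;\|u_*\|^{-2r}\;e^{-\|\lambda\|^2\|P_\parallel\nu\|^2/2}\,\det\tilde M .$$

*Identification.* Put $k_j=k-2j$, which is at least $3$ for $0\le j<r$. The factor $(2\pi)^{-r}\beta^{-k-2}$ has integral $\prod_{j<r}k_j^{-1}$. After normalization, it is the reference law of $\lambda$.

The factor $\|u_*\|^{-2r}$ has mean $\prod_{j<r}(k_j-2)^{-1}$. By (T2), it changes only the law of $\|u_*\|^2$, from $\chi^2_k$ to $\chi^2_{k-2r}$. This is realized by $u_*=\alpha u$, with $\alpha^2\sim\mathrm{Beta}(k/2-r,r)$ independent of $u$.

Summing over the faces and taking $\zeta_j=P_\perp W_j$ proves the identity, with
$$w=\mathbf 1_{\{k>2r,\ \|\lambda\|\le1\}}\;e^{-\|\lambda\|^2\|P_\parallel\nu\|^2/2}\;\frac{\det\tilde M}{\prod_{j<r}k_j(k_j-2)} .$$

*Second moment.* Compute $\det\tilde M$ by Gram–Schmidt orthogonalization, treating the first column last. This column contributes at most $(\|\zeta_1\|+\|g\|)^4$.

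Any other column $\zeta$, processed after $j$ columns, contributes at most $\|P_j\zeta\|^2\|P_j(i\zeta)\|^2$. Here $P_j$ is a projector of rank $k_j$ determined by $g$ and the earlier columns. The covariance of $\zeta$ is at most the identity. By the Cauchy–Schwarz inequality, the conditional second moment of this contribution is at most
$$k_j(k_j+2)(k_j+4)(k_j+6)\le(1+C/k_j)\,k_j^2(k_j-2)^2 .$$
Since $\prod_j(1+C/k_j)\le N^C$, we obtain $\mathbb E[w^2\mid g]\le N^C(1+\|g\|^8)$. $\square$

## References

[1] Z. Hajji, A. Aïssa-El-Bey, K. Amis, Simplicity-based recovery of finite-alphabet signals for large-scale MIMO systems, Digital Signal Processing 80 (2018) 70–82.

[2] J. G. Wendel, A problem in geometric probability, Mathematica Scandinavica 11 (1962) 109–112.

[3] D. L. Donoho, J. Tanner, Counting the faces of randomly-projected hypercubes and orthants, with applications, Discrete & Computational Geometry 43 (2010) 522–541.

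[4] O. L. Mangasarian, B. Recht, Probability of unique integer solution to a system of linear equations, European Journal of Operational Research 214 (2011) 27–30.

[5] A. Aïssa-El-Bey, D. Pastor, S. Aziz Sbaï, Y. Fadlallah, Sparsity-based recovery of finite alphabet solutions to underdetermined linear systems, IEEE Transactions on Information Theory 61 (2015) 2008–2018.

[6] E. Abbasi, F. Salehi, B. Hassibi, Performance analysis of convex data detection in MIMO, in: IEEE ICASSP, 2019.

[7] M. Nagahara, Discrete signal reconstruction by sum of absolute values, IEEE Signal Processing Letters 22 (2015) 1575–1579.

[8] R. Hayakawa, K. Hayashi, Convex optimization-based signal detection for massive overloaded MIMO systems, IEEE Transactions on Wireless Communications 16 (2017) 7080–7091.

[9] C. Jeon, R. Ghods, A. Maleki, C. Studer, Optimal data detection in large MIMO, arXiv:1811.01917 (2018).

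[10] M. Celentano, A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, Annals of Statistics 50 (2022) 170–196.

[11] B. Tan, A. Yang, C. Rush, Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs, arXiv:2608.07432 (2026).

[12] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, Information and Inference 3 (2014) 224–294.

[13] D. Amelunxen, M. Lotz, Intrinsic volumes of polyhedral cones: a combinatorial perspective, Discrete & Computational Geometry 58 (2017) 371–409.

[14] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in: Lecture Notes in Mathematics 1317, Springer, 1988, pp. 84–106.

[15] A. Montanari, Estimating random variables from random sparse observations, European Transactions on Telecommunications 19 (2008) 385–403.

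[16] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: ACM-SIAM SODA, 2012.

[17] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publications Mathématiques de l'IHÉS 81 (1995) 73–205.

[18] K. Marton, A measure concentration inequality for contracting Markov chains, Geometric and Functional Analysis 6 (1996) 556–571.

[19] J.-M. Azaïs, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, 2009.

[20] R. Schneider, W. Weil, Stochastic and Integral Geometry, Springer, 2008.
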